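# Low-Barrier Paths in Rashomon Sets of Sparse Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for the Rashomon set of sparse generalized additive models (GAMs) add and remove a few bin boundaries at a time. They can cover the set efficiently only if its parts are not separated by high barriers in the objective. We ask how high these barriers are. The obvious path between two models with $k$ steps can pay the sparsity penalty $\lambda_0$ an extra $k$ times. We prove that $O(\lambda_0)$ suffices for logistic GAMs fitted to $n$ samples from a smooth population, with a fixed number of features, $m\le\sqrt n/\log n$ candidate bins per feature, and $\lambda_0\gtrsim(\log n)/n$. For squared loss and arbitrary responses, the worst-case barrier has exact order $\lambda_0(1+\sqrt{m^3/n})$. The threshold at $n^{1/3}$ bins appears even with two independent features, and the same quantity governs the relaxation time of the Metropolis sampler.

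## 1 Introduction

Many different models can fit one dataset almost equally well [5]. The collection of these models, the *Rashomon set*, lets a user choose among accurate models on grounds other than accuracy. For GAMs with fixed bins this set is convex. It can be approximated by an ellipsoid [19], and its geometry has been studied in detail [8].

Sparse GAMs also choose their bins, so their Rashomon set is a union of convex pieces, one for each good support set. Branch and bound can list good supports for sparse linear models [15], but there may be exponentially many. Babbar et al. [1] instead walk between supports with a Metropolis–Hastings sampler, GRAM, and report that its output empirically covers the Rashomon set. Their test compares the start of a run with the whole run, so it cannot detect a region that the walk never reaches.

Whether such regions exist depends on the landscape. Good neural networks are often joined by low-loss paths [10], whereas good supports in sparse regression can form separated clusters [9]. Existing mixing theory does not decide the case of GAMs. The guarantees for variable selection [18] and dyadic trees [13] use signal conditions that make one model dominate, and the general theory in [6] needs unimodality or a warm start. The analysis of tree ensembles in [17] keeps the grid fixed as $n$ grows. A smooth shape function has no true set of steps, and its best approximation uses more steps as the penalty falls.

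We show that the barriers are low, and we locate the point at which this fails. The main tool is an *exchange inequality*: cutting two locally optimal GAMs at the same place and exchanging their pieces raises their total objective by only $O(\lambda_0)$, even when the features are dependent. To our knowledge, these are the first barrier bounds for sparse GAMs beyond the elementary one in Section 2, which they improve by a factor of up to $(n/\log n)^{1/3}$. All proofs are in Appendix A.

## 2 Background: Sparse GAMs and their Barriers

The data are $(\mathbf x_i,y_i)_{i=1}^n$ with $\mathbf x_i\in[0,1]^p$. We write $P_n$ for the sample mean and $P$ for the population mean. Each feature is cut into $m$ equal *cells*, which gives $M=p(m-1)$ candidate boundaries. A GAM is a tuple $\omega=(\omega_1,\dots,\omega_p)$ of shape functions on $[0,1]$ that are constant on cells, with prediction $f_\omega(\mathbf x)=\sum_j\omega_j(x_j)$.

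A *support set* $S$ is a set of boundaries. It cuts the features into *bins*, and $V_S$ denotes the GAMs that are constant on each bin. Let $\ell$ be the logistic loss $\log(1+e^f)-yf$ with $y\in\{0,1\}$, or the squared loss $(y-f)^2/2$. Define

$$\mathcal L(\omega)=P_n\ell(y,f_\omega)+\lambda_2\sum_j\operatorname{Var}_n(\omega_j)+\frac12\sum_{j\ge2}\Big(\int\omega_j\Big)^2,\qquad F(S)=\inf_{V_S}\mathcal L+\lambda_0|S|. \tag{1}$$

This is the objective of [1, 19] with the loss averaged over samples. Their $\ell_2$ penalty, weighted by bin proportions, becomes the sample variance $\operatorname{Var}_n$ once the intercept is optimized. The last term of $\mathcal L$ only decides which shape function carries the constant, and it does not change $F$.

With $F^*=\min_S F(S)$, the supports of the $\epsilon$-Rashomon set are $\{S:F(S)\le(1+\epsilon)F^*\}$. An *edit* adds or removes one boundary.

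**Definition 2.1** (Barrier). The barrier $\mathcal B$ is the least number such that any two supports $S,T$ are joined by a sequence of edits along which $F\le\max\{F(S),F(T)\}+\mathcal B$.

Thus, for every $\epsilon$, the Rashomon set can be traversed while exceeding its bound by at most $\mathcal B$. In simulated annealing this quantity is known as the critical depth [11].

Adding a boundary raises $F$ by at most $\lambda_0$. The path through $S\cup T$ therefore has excess at most $\lambda_0\max\{|S|,|T|\}$, which is the entire sparsity penalty of the larger model. This leads to our question: *must the cost of moving between good GAMs grow with their number of steps?*

We use two assumptions, where $\sigma(t)=1/(1+e^{-t})$.

**Assumption 1** (Features). The $\mathbf x_i$ are i.i.d. with a positive $C^2$ density on $[0,1]^p$, and $2\le m\le\sqrt n/\log n$.

**Assumption 2** (Labels). The pairs $(\mathbf x_i,y_i)$ are i.i.d., and $\Pr(y=1\mid\mathbf x)$ is bounded away from $0$ and $1$. There is $f^*=\sum_jf_j^*$, with $f_j^*\in C^1[0,1]$, such that $\mathbb E[y-\sigma(f^*)\mid x_j]=0$ for all $j$.

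Assumption 2 says that the best additive model in the population is smooth. That model need not be correctly specified.

Throughout, $c,C>0$ depend only on $p$ and the population. The terms $o(\cdot)$ and "with high probability" refer to $n\to\infty$, uniformly in $m$, the penalties and the supports.

## 3 Methodology

### 3.1 Splicing Two GAMs

**Stable supports.** Call $S$ *stable* if no $S'$ with $|S\triangle S'|\le2$ has $F(S')\le F(S)-\lambda_0/2$. Every optimal support is stable. Allowing two new boundaries lets us test any interval, as in circular binary segmentation [16]. As a result, the residuals of a stable fit obey a multiresolution bound of the kind used in [7].

**Splices.** Number the cells $1,\dots,pm$, feature by feature, and let boundary $t$ separate cells $t$ and $t+1$. For $0\le t\le pm$, define

$$U_t=\{s\in T:s<t\}\cup\{t\}\cup\{s\in S:s>t\},$$

omitting $\{t\}$ when $t$ is a multiple of $m$. Define $U'_t$ in the same way with $S$ and $T$ exchanged. Then $U_0=S$, $U_{pm}=T$, and consecutive splices differ in at most two boundaries.

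**Definition 3.1** (Exchange inequality). The objective has *exchange constant* $\Gamma\ge0$ if, for all stable $S,T$ and all $t$,

$$F(U_t)+F(U'_t)\le F(S)+F(T)+\Gamma\lambda_0. \tag{2}$$

Since $F(U_t')\ge F^*$, the suboptimality of a splice is then at most the sum of those of its parents, plus $\Gamma\lambda_0$. A user can take some shape functions from one good stable model and the rest from another.

With one feature and $\lambda_2=0$, (2) holds with $\Gamma=2$, because each sample lies on one side of the cut. With several features a sample can lie on both sides, which creates a cross term. We show that the difference of two stable fits has very small partial integrals. A smooth dependence between features is nearly blind to such a function, so the cross term is small.

### 3.2 From Exchange to Paths and Sampling

Let $\mu(S)\propto e^{-\beta F(S)}$. The lazy Metropolis chain stays put with probability $1/2$. Otherwise it proposes a uniformly random edit $S'$ and accepts with probability $\min\{1,\mu(S')/\mu(S)\}$. Let $t_{\rm rel}$ be the inverse of its spectral gap. Statements about $t_{\rm rel}$ always assume

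$$\beta\lambda_0\ge8\log(2pm). \tag{3}$$

**Theorem 3.2** (Exchange controls barriers and mixing). *If (2) holds, then $\mathcal B\le(\Gamma+1)\lambda_0$ and $t_{\rm rel}\le C(pm)^4e^{(\Gamma+1)\beta\lambda_0}$.*

The path descends to a stable support and then follows the splices. The congestion bound combines the greedy paths of [18] with the complementary encoding of [12], in the sweeping form used in [3]. These devices are known; the new ingredient is inequality (2).

## 4 Results

### 4.1 On smooth data, the barrier is a constant number of penalties

**Theorem 4.1** (Logistic GAMs). *Use the logistic loss, under Assumptions 1 and 2. There is a constant $C_0$ such that, with high probability, for all $C_0(\log n)/n\le\lambda_0\le1$ and $0\le\lambda_2\le\lambda_0^{1/3}$, inequality (2) holds with $\Gamma\le C$. Hence*

$$\mathcal B\le C\lambda_0,\qquad t_{\rm rel}\le e^{C\beta\lambda_0}.$$

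If $f^*$ is not constant and $m\ge\lambda_0^{-1/3}$, Lemma A.5 shows that optimal GAMs have order $\lambda_0^{-1/3}$ steps as $\lambda_0\to0$. The elementary bound is then of order $\lambda_0^{2/3}$.

For $\beta=n$ and $\lambda_0$ a large constant times $(\log n)/n$, the law $\mu$ is a BIC-type approximation to the posterior over supports. The mixing time is at most $\lceil t_{\rm rel}\log(4/\min_S\mu(S))\rceil$ [14], and $0\le F\le\log2+\lambda_0M$. So the chain mixes in time polynomial in $n$ from every start, without any unimodality or signal-strength condition.

### 4.2 For arbitrary responses, the barrier stays low up to $n^{1/3}$ cells

**Theorem 4.2** (All responses). *Use the squared loss, under Assumption 1. With high probability, for all $y\in\mathbb R^n$, $\lambda_0>0$ and $0\le\lambda_2\le1/m$, inequality (2) holds with $\Gamma\le C(1+\sqrt{m^3/n})$. Hence*

$$\mathcal B\le C\lambda_0\big(1+\sqrt{m^3/n}\big),\qquad \log t_{\rm rel}\le C\beta\lambda_0\big(1+\sqrt{m^3/n}\big).$$

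The responses may be chosen after seeing the features.

### 4.3 Beyond $n^{1/3}$ cells, sampling noise can split the Rashomon set

**Theorem 4.3** (Matching lower bound). *Let the features be uniform on $[0,1]^2$, let $m\le\sqrt n/\log n$ be a multiple of $6$, and let $\lambda_2=0$. There is a constant $C_1$ such that the following hold with high probability.*

1. *For every $\lambda_0>0$, some responses give $\mathcal B\ge c\lambda_0(1+\sqrt{m^3/n})$ under squared loss.*
2. *If $m^3\ge C_1n$, these responses also give $t_{\rm rel}\ge\frac14\exp(c\beta\lambda_0\sqrt{m^3/n})$.*
3. *If in addition $(\log n)/n\le\lambda_0\le n^{-3/4}$, some binary labels give both bounds under logistic loss.*

In the construction, each shape function does well with very many steps or with none. Chance correlations in the sample make the two features prefer the same choice, so every gradual change between the two good models is costly. For $m^3\ge C_1n$, the barrier persists for moves that change any fixed number of boundaries, including the add, remove and swap moves of [1]. Part 3 shows that Assumption 2 cannot be dropped from Theorem 4.1.

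## 5 Conclusion

On smooth data, single edits traverse the Rashomon set of sparse GAMs at the price of a constant number of sparsity penalties. For worst-case responses under squared loss, this remains true exactly when $m=O(n^{1/3})$.

Our constants depend on the number of features and are not optimized. We do not cover threshold pools finer than $\sqrt n/\log n$, such as those in the experiments of [1]. Our mixing bounds concern the plain Metropolis chain for $F$, without GRAM's Laplace determinant, smoothness and diversity terms, or adaptive proposals. Extending the results in these directions is open.

**Broader Impacts** This work is theoretical. It identifies conditions under which a local search can be trusted to reach all good models, and conditions under which it may miss some.

## A Proofs

### A.1 Proof of Theorem 3.2

**Step 1: The barrier.** If $|X\triangle Y|=2$, some support $Z$ adjacent to both contains one of them. Thus

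$$F(Z)\le\max\{F(X),F(Y)\}+\lambda_0. \tag{4}$$

For unstable $S$, fix a support $d(S)$ that witnesses instability. For stable $S$, put $d(S)=S$. Iterating $d$ lowers $F$ and ends at a stable support $S^\circ$.

Splice $S^\circ$ with a fixed optimal support. By (2) and $F(U'_t)\ge F^*$, every splice has $F(U_t)\le F(S)+\Gamma\lambda_0$. Inserting the midpoints from (4) gives a path of edits from $S$ to the optimum with $F\le F(S)+(\Gamma+1)\lambda_0$. Joining two such paths proves the barrier bound.

**Step 2: Comparison of moves.** For a function $\varphi$ on supports, let

$$\mathcal E_k=\sum_{\{X,Y\}:\,|X\triangle Y|\le k}\min\{\mu(X),\mu(Y)\}\,(\varphi(X)-\varphi(Y))^2.$$

Then $t_{\rm rel}=\sup_\varphi 2M\operatorname{Var}_\mu(\varphi)/\mathcal E_1$. Route each pair at distance two through its midpoint. Each edge serves at most $2M$ pairs, so (4) gives $\mathcal E_2\le5Me^{\beta\lambda_0}\mathcal E_1$.

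**Step 3: The descent.** A support has at most $M^2$ other preimages under $d$. By (3), the supports that reach $X$ in exactly $r$ nontrivial steps have total mass at most $(M^2e^{-\beta\lambda_0/2})^r\mu(X)\le4^{-r}\mu(X)$. Hence

$$\sum_S\mu(S)\big(\varphi(d^rS)-\varphi(d^{r+1}S)\big)^2\le4^{-r}\mathcal E_2.$$

Minkowski's inequality gives $\sum_S\mu(S)(\varphi(S)-\varphi(S^\circ))^2\le4\mathcal E_2$. Also $\mu\{S:S^\circ=X\}\le\frac43\mu(X)$. Therefore

$$\operatorname{Var}_\mu(\varphi)\le8\mathcal E_2+2\sum_{S,T\text{ stable}}\mu(S)\mu(T)(\varphi(S)-\varphi(T))^2.$$

**Step 4: The splices.** By Cauchy–Schwarz, $(\varphi(S)-\varphi(T))^2\le pm\sum_t(\varphi(U_t)-\varphi(U_{t+1}))^2$. Fix $t$, and let $s\in\{t,t+1\}$ be the first index minimizing $\mu(U_s)$. By (2),

$$\mu(S)\mu(T)\le e^{\Gamma\beta\lambda_0}\mu(U_s)\mu(U'_s).$$

The triple $(U_t,U_{t+1},U'_s)$ determines $S$ and $T$ except at boundary $s$, so it arises from at most four pairs. Summing over $U'_s$ and then over ordered pairs $(U_t,U_{t+1})$ gives

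$$\sum_{S,T\text{ stable}}\mu(S)\mu(T)(\varphi(U_t)-\varphi(U_{t+1}))^2\le8e^{\Gamma\beta\lambda_0}\mathcal E_2.$$

So $\operatorname{Var}_\mu(\varphi)\le24(pm)^2e^{\Gamma\beta\lambda_0}\mathcal E_2$, and Step 2 completes the proof. □

### A.2 Sampling Estimates

We call the hypotheses of Theorem 4.1 the *logistic setting*, and those of Theorem 4.2 the *squared setting*. Put $w=\sigma'(f^*)$ in the first and $w=1$ in the second.

Gradients and Hessians refer to the inner product $\langle u,v\rangle=\sum_j\int_0^1u_jv_j$ on GAMs. Its norm is $\|\cdot\|$, and $\|\cdot\|_1,\|\cdot\|_\infty$ are the corresponding $L^1$ and supremum norms. The orthogonal projection $\Pi_S$ onto $V_S$ averages over bins. An *interval* $I$ is a run of cells in one feature, with length $|I|$ and indicator $1_I$. Define symmetric operators $H$ and $E$ by

$$\langle u,Hv\rangle=P(wf_uf_v)+\sum_{j\ge2}\int u_j\int v_j,\qquad\langle u,Ev\rangle=(P_n-P)(wf_uf_v).$$

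Since $\int f_u^2=\sum_j\int(u_j-\int u_j)^2+(\sum_j\int u_j)^2$, and $w$ and the density are bounded below, $H\succeq c\,\mathrm{Id}$.

**Lemma A.1.** *With high probability, (a) and (b) hold, and in the logistic setting so do (c) and (d).*

*(a) For any two cells, possibly equal, the number of samples lying in both is $1+o(1)$ times its mean.*

*(b) For all $k\ge1$ and all $u,v$ with at most $k$ steps each,*
$$|\langle u,Ev\rangle|\le C\|u\|_\infty\|v\|_\infty\sqrt{\min\{k\log n,\ m+\log n\}/n}.$$

*(c) For every interval $I$, $|P_n((\sigma(f^*)-y)1_I)|\le C\sqrt{|I|(\log n)/n}$.*

*(d) Each label makes up at least a fraction $c_1>0$ of every cell, and $\sup_{\omega,R}|(P_n-P)\{(1-2y)f_\omega\ge R\}|=o(1)$.*

*Proof.* We use standard inequalities [4]. In (a), the nonzero means are at least $cn/m^2\ge c\log^2n$, so Chernoff's bound and a union bound apply. The same argument gives the first claim in (d).

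In (b), fix the step locations. The form is bilinear, so over $\|u\|_\infty,\|v\|_\infty\le1$ it is maximized by $\pm1$-valued tuples. There are at most $\min\{2^p(pm)^k,2^{pm}\}$ of these with at most $k$ steps. Apply Hoeffding's inequality and a union bound over pairs and over $k\le M$.

In (c), the summands are centered and bounded, with variance at most $C|I|$, and $n|I|\ge\log n$. Apply Bernstein's inequality and a union bound.

The events in (d) are halfspaces in a $pm$-dimensional embedding of $(\mathbf x,y)$. Their VC dimension is at most $pm+1=o(n)$, which gives uniform convergence. □

From now on we work on this event, with $n$ large.

**Lemma A.2.** *We have $\nabla^2\mathcal L\preceq C\,\mathrm{Id}$ everywhere. Let $A$ be an average of Hessians at points where $\ell''\ge c$ on every sample. Then $A\succeq c\,\mathrm{Id}$, $\|Au\|_\infty\le C\|u\|_\infty$ for all $u$, and*

$$\|e\|_\infty\le C\|\Pi_SAe\|_\infty\qquad\text{for every }S\text{ and }e\in V_S. \tag{5}$$

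*Proof.* The Hessian form is

$$P_n(\ell''f_uf_v)+2\lambda_2\sum_j\operatorname{Cov}_n(u_j,v_j)+\sum_{j\ge2}\int u_j\int v_j.$$

Write $A=D_A+K_A$, where the diagonal operator $D_A$ collects the terms $P_n((\ell''+2\lambda_2)u_jv_j)$. By Lemma A.1(a), its entries lie in $[c,C]$. The remaining terms couple any two cells with weight at most $C/m^2$, so $\|K_Au\|_\infty\le C\|u\|_1\le C\|u\|$. This gives the upper bounds, which use only $\ell''\le1$ and $\lambda_2\le 1$.

Lemma A.1(a) also gives $P_nf_u^2\ge Pf_u^2-o(1)\|u\|^2$. So $A\succeq c\,\mathrm{Id}$, as for $H$.

Let $\delta=\|\Pi_SAe\|_\infty$. Then $c\|e\|^2\le\langle e,\Pi_SAe\rangle\le C\delta\|e\|$, so $\|e\|\le C\delta$. Hence $\|\Pi_SD_Ae\|_\infty\le\delta+\|K_Ae\|_\infty\le C\delta$. On each bin, $\Pi_SD_Ae$ equals $e$ times a number that is at least $c$. This proves (5). □

### A.3 Stable Fits

In the squared setting, Lemma A.2 gives a unique minimizer $\omega_S$ of $\mathcal L$ on $V_S$. The logistic setting needs one more argument.

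**Lemma A.3.** *In the logistic setting, every $S$ has a unique minimizer $\omega_S$, and $\|\omega_S\|_\infty\le C$.*

*Proof.* The Hessian is positive definite, which gives uniqueness. Suppose $\lambda_2>0$. Every cell contains both labels, so $\mathcal L$ is coercive and a minimizer $\omega$ exists. Shifting constants into $\omega_1$ shows that $\int\omega_j=0$ for $j\ge2$. The bound below does not depend on $\lambda_2$, so the case $\lambda_2=0$ follows by taking a limit.

Fix a small constant $\alpha$. Let $t_j-R_j$ and $t_j+R_j$ be the $\alpha$- and $(1-\alpha)$-quantiles of $\omega_j$ under Lebesgue measure. Whatever the other coordinates are, $|f_\omega|\ge R_j$ for a set of $x_j$ of length at least $\alpha$. Thus $P\{(1-2y)f_\omega\ge R_j\}\ge c\alpha$, and by Lemma A.1(d) the same holds for $P_n$ with a smaller $c$. The loss of each such sample is at least $R_j$, while $\mathcal L(\omega)\le\mathcal L(0)=\log2$. So $R_j\le C/\alpha$.

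Let $I$ be a bin where $\omega_j$ is largest. The derivative of the variance penalty along $1_I$ is nonnegative. By stationarity, the sample mean of $\sigma(f_\omega)$ on $I$ is therefore at most that of $y$, which is at most $1-c_1$.

By Lemma A.1(a), at most a fraction $C\alpha$ of the samples in $I$ have $|\omega_i(x_i)-t_i|>R_i$ for some feature $i\ne j$. Choose $\alpha$ with $C\alpha\le c_1/2$. Some remaining sample has $\sigma(f_\omega)\le(1-c_1)/(1-c_1/2)$. Hence $\max\omega_j+\sum_{i\ne j}t_i\le C$. Symmetrically, $\min\omega_j+\sum_{i\ne j}t_i\ge-C$.

So every $\omega_j$ has bounded oscillation, and $|\sum_it_i|\le C$. Together with $\int\omega_j=0$ for $j\ge2$, this proves the bound. □

Write $g_S=\nabla\mathcal L(\omega_S)$. Stationarity says that $\Pi_Sg_S=0$.

**Lemma A.4.** *In both settings, if $S$ is stable, then $|\langle g_S,1_I\rangle|\le C\sqrt{\lambda_0|I|}$ for every interval $I$.*

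*Proof.* Add the endpoints of $I$ to $S$ and move along $1_I$. Since $\nabla^2\mathcal L\preceq C\,\mathrm{Id}$, this can lower $\mathcal L$ by at least $c\langle g_S,1_I\rangle^2/|I|$. Stability limits the decrease to $5\lambda_0/2$. □

**Lemma A.5.** *In the logistic setting, let $h=\max\{\lambda_0^{1/3},1/m\}$. Normalize $\int f_j^*=0$ for $j\ge2$, and let $\omega^*$ consist of the cell averages of the $f_j^*$. If $C_0$ is large enough, every stable $S$ has $|S|\le C/h$ and $\|\omega_S-\omega^*\|_\infty\le Ch$.*

*Proof.* Let $b$ be the length of the shortest bin of $S$, and let $\tau^2=(\log n)/n\le\lambda_0/C_0$. The constants below do not depend on $C_0\ge1$.

**Step 1: The error in terms of $b$.** Let $g^*=\nabla\mathcal L(\omega^*)$. Lemma A.1(c), $\|f_{\omega^*}-f^*\|_\infty\le C/m$ and $\lambda_2\le h$ give

$$|\langle g^*,1_I\rangle|\le C\big(\tau\sqrt{|I|}+h|I|\big).$$

Put $\nu=\lceil hm\rceil$. Refine $S$ to $S'$ by dividing each bin with at least $\nu$ cells into pieces with between $\nu$ and $2\nu$ cells. These pieces have length between $h$ and $4h$. On each of them, Lemma A.4 bounds the average of $g_S$ by $C\sqrt{\lambda_0/h}\le Ch$. On the shorter bins that average is zero. Using also $\tau/\sqrt h\le h$, we get

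$$\|\Pi_{S'}(g_S-g^*)\|_\infty\le C(h+\tau/\sqrt b).$$

Let $e=\omega_S-\omega^*$. Then $g_S-g^*=Ae$, where $A$ is the average Hessian along the segment. By Lemma A.3, Lemma A.2 applies to $A$. The $f_j^*$ are Lipschitz and $\omega_S\in V_{S'}$, so $\|e-\Pi_{S'}e\|_\infty\le Ch$. Applying (5) to $\Pi_{S'}e\in V_{S'}$ gives

$$\|e\|_\infty\le C(h+\tau/\sqrt b). \tag{6}$$

**Step 2: No bin is short.** We claim that $b\ge ch$. This is clear if $h=1/m$ or $b=1$. Otherwise $\lambda_0=h^3$, and the shortest bin $I$ has a neighbor. Give $I$ the value of that neighbor. By (6), the value changes by at most $C(h+\tau/\sqrt b)$. Since $\langle g_S,1_I\rangle=0$, the loss rises by at most $C(bh^2+\tau^2)$.

This change removes a boundary, so stability forces $C(bh^2+\tau^2)\ge\lambda_0/2$. For large $C_0$ we get $bh^2\ge c\lambda_0$, which proves the claim. Finally, $|S|\le p/b$, and (6) gives $\|e\|_\infty\le Ch$. □

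### A.4 Proof of Theorems 4.1 and 4.2

In the logistic setting, take $h$ from Lemma A.5 and put $\eta=h$. In the squared setting, put $h=1/m$ and $\eta=h+\sqrt{m/n}$. In both cases $h\le\eta\le C$. By Theorem 3.2 and (3), it suffices to prove (2) with $\Gamma\le C\eta/h$. Fix stable $S,T$, and let $\Delta=\omega_T-\omega_S$.

**Step 1: Replacing the Hessian.** The function $\Delta$ has at most $C/h$ steps. Let $A$ be any average of Hessians at points lying coordinatewise between $\omega_S$ and $\omega_T$. For $u,v$ with at most $C/h$ steps, we claim that

$$|\langle u,(A-H)v\rangle|\le C\eta\|u\|_\infty\|v\|_\infty. \tag{7}$$

The variance penalty contributes at most $C\lambda_2\le Ch$. In the logistic setting, $|\ell''-w|\le Ch$ at these points by Lemma A.5, and in the squared setting $\ell''=w$. What remains is $E$. Lemma A.1(b) bounds its contribution by $C\sqrt{(\log n)/(nh)}\le Ch$ in the logistic setting. In the squared setting the bound is $C\sqrt{(m+\log n)/n}\le C\eta$. This proves (7).

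Next,

$$\|\Delta\|_\infty\le C\sqrt{\lambda_0/h}. \tag{8}$$

In the logistic setting with $h=\lambda_0^{1/3}$, this follows from Lemma A.5. If $h=1/m$, write $g_T-g_S=A\Delta$. Apply Lemma A.4 to single cells, and then apply (5) with the full support.

**Step 2: The population interaction depends only on partial integrals.** Define $\|u\|_*=\max_{j,t}|\int_0^tu_j|$. Write $H=D+K$, where the diagonal operator $D$ collects the terms $P(wu_jv_j)$. Let $\rho$ be the feature density.

The entries of $D$ are cell averages of the one-dimensional marginals of $w\rho$, which are positive and Lipschitz. So the entries of $D^{-1}$ are bounded and have bounded total variation. Summation by parts gives $\|D^{-1}u\|_*\le C\|u\|_*$.

The other part is $\langle u,Kv\rangle=\sum_{i,j}\iint u_i(s)\kappa_{ij}(s,t)v_j(t)\,ds\,dt$. Here $\kappa_{jj}$ is constant, and for $i\ne j$, $\kappa_{ij}$ is a two-dimensional marginal of $w\rho$. Because $f^*$ is additive with $C^1$ components, the derivatives $\partial_s\kappa_{ij}$, $\partial_t\kappa_{ij}$ and $\partial_s\partial_t\kappa_{ij}$ are continuous. Integrating by parts in $t$, and then in $s$, gives

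$$\|Kv\|_\infty\le C\|v\|_*,\qquad|\langle u,Kv\rangle|\le C\|u\|_*\|v\|_*. \tag{9}$$

For any $u$ we have $H(u-D^{-1}Hu)=-KD^{-1}Hu$. By $H\succeq c\,\mathrm{Id}$ and (9), $\|u-D^{-1}Hu\|\le C\|Hu\|_*$. Since $\|\cdot\|_*\le\|\cdot\|$, it follows that

$$\|u\|_*\le C\|Hu\|_*. \tag{10}$$

**Step 3: The partial integrals of $\Delta$ are small.** We have $H\Delta=g_T-g_S-(A-H)\Delta$, with $A$ the average Hessian along the segment. Pair this identity with indicators of initial intervals. Lemma A.4, (7) and (8) give $\|H\Delta\|_*\le C(\sqrt{\lambda_0}+\eta\sqrt{\lambda_0/h})$. By (10),

$$\|\Delta\|_*^2\le C\lambda_0(1+\eta^2/h)\le C\lambda_0\eta/h. \tag{11}$$

**Step 4: Combination.** Let $u$ equal $\Delta$ on cells $1,\dots,t$ and zero elsewhere, and let $v=\Delta-u$. Then $\omega_S+u\in V_{U_t}$ and $\omega_S+v\in V_{U'_t}$. Moreover,

$$\mathcal L(\omega_S+u)+\mathcal L(\omega_S+v)-\mathcal L(\omega_S)-\mathcal L(\omega_T)=-\langle u,Av\rangle,$$

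where now $A=\int_0^1\!\int_0^1\nabla^2\mathcal L(\omega_S+su+s'v)\,ds\,ds'$.

The functions $u$ and $v$ are supported on disjoint cells, so $\langle u,Dv\rangle=0$. Also $\|u\|_*,\|v\|_*\le2\|\Delta\|_*$. By (7), (8), (9) and (11),

$$|\langle u,Av\rangle|\le C\|\Delta\|_*^2+C\eta\|\Delta\|_\infty^2\le C\lambda_0\eta/h.$$

Finally, $|U_t|+|U'_t|\le|S|+|T|+2$. This proves (2). □

### A.5 Proof of Theorem 4.3

**Step 1: A constant barrier.** Let $y$ be a multiple of $1[1/3\le x_1<2/3]$, scaled so that $F(\emptyset)=2\lambda_0$. The support formed by the two endpoints also has $F=2\lambda_0$.

In the population, one boundary explains at most a quarter of the variance of $y$. By Lemma A.1(a), the fraction in the sample is at most $1/4+o(1)$. So every singleton has $F\ge(5/2-o(1))\lambda_0$. Every path out of $\emptyset$ meets a singleton, and hence $\mathcal B\ge(1/2-o(1))\lambda_0$. This proves part 1 when $m^3<C_1n$. From now on, $m^3\ge C_1n$.

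**Step 2: The responses.** Group the cells of each feature into *blocks* of six. Consider the patterns

$$\pi^+=\big(1,-1,\tfrac1{\sqrt2},\tfrac1{\sqrt2},-\tfrac1{\sqrt2},-\tfrac1{\sqrt2}\big),\qquad\pi^-=\big(\tfrac1{\sqrt2},\tfrac1{\sqrt2},-\tfrac1{\sqrt2},-\tfrac1{\sqrt2},1,-1\big).$$

Let $z_2$ repeat $\pi^+$. For a block $G$ of the first feature, let $Z_G^\pm=\sum_{i:x_{i1}\in G}\pi^\pm(x_{i1})z_2(x_{i2})$. On $G$, let $z_1$ be the pattern with the smaller sum, breaking ties by independent fair coins. Put

$$\gamma=-\frac m{6n}\,\mathbb E\min\{Z_G^+,Z_G^-\}=\frac m{12n}\,\mathbb E|Z_G^+-Z_G^-|.$$

The difference $Z_G^+-Z_G^-$ is a sum of $n$ independent, centered, bounded terms. Its second moment has order $n/m$, and its fourth moment is $O(n^2/m^2)$. Hölder's inequality therefore gives $\gamma\asymp\sqrt{m/n}$. Define

$$\theta=\frac{3\gamma}{2-3\gamma}=o(1),\qquad W=m(1+\theta)\gamma=\frac{2m\theta}3\asymp\sqrt{m^3/n},\qquad a^2=2m\lambda_0(1+\theta).$$

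The responses are $y_i=af_z(\mathbf x_i)$, where $z=(z_1,z_2)$.

Call the maximal constant runs of $z_1$ and $z_2$ *planted bins*. For an interval $I$, let $q(I)$ be the squared sum of $z$ over its cells, divided by its number of cells. Planted bins have $q=1$, and every other interval has $q\le2/3$. For one or two cells this follows because planted bins alternate in sign. For three or more it follows because all partial sums of $z_j$ lie in $[0,\sqrt2]$.

A *defect* of $S$ is a bin that is not planted. Let $N$ be the number of defects, and let $s_j$ be their total length in feature $j$.

**Step 3: Concentration.** Let $B_1,B_2$ be unions of blocks in the two features, and let $z_B=(z_11_{B_1},z_21_{B_2})$. We claim that with high probability, for all $N\ge1$ and all $B_1,B_2$ consisting of at most $N$ intervals in total,

$$\tfrac12\langle z_B,Ez_B\rangle=-\gamma|B_1||B_2|+O\big(\sqrt{N(\log n)/n}\big). \tag{12}$$

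Each pattern sums to zero, so the left side equals

$$\tfrac12\sum_j(P_n-P)(z_j^21_{B_j})+P_n(z_11_{B_1}z_21_{B_2}).$$

Fix $B_1,B_2$. Given the first coordinates of the sample, the differences $Z_G^+-Z_G^-$ are independent and symmetric. So $z_1$ is independent of the first coordinates, and Hoeffding's inequality applies to both terms of the first sum.

For the last term, condition on the first coordinates, the coins, and the positions of the second coordinates within their blocks. These determine every product $z_1(x_{i1})z_2(x_{i2})$. The blocks containing the second coordinates remain independent and uniform. By Hoeffding's inequality, the term concentrates around

$$|B_2|\cdot\frac1n\sum_{G\subseteq B_1}\min\{Z_G^+,Z_G^-\}.$$

This quantity has mean $-\gamma|B_1||B_2|$. Changing one sample changes it by at most $2/n$, so McDiarmid's inequality applies.

In total, a deviation larger than $t$ has probability at most $Ce^{-cnt^2}$. There are at most $m^{2N}$ choices of $(B_1,B_2)$, so a union bound proves (12). Since $m\le\sqrt n/\log n$, its error term is $o(N/m)$.

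**Step 4: The objective of every support.** Let $r=z-\Pi_Sz$. Both components of $r$ integrate to zero, so $Hr=r$, which is orthogonal to $V_S$. For $v\in V_S$,

$$\mathcal L\big(a(\Pi_Sz+v)\big)=\frac{a^2}2\Big(\|r\|^2+\langle r,Er\rangle-2\langle v,Er\rangle+\langle v,(H+E)v\rangle\Big).$$

Since $H+E\succeq c\,\mathrm{Id}$, the minimum over $v$ differs from the value at $v=0$ by $O(a^2\|Er\|^2)$. Lemma A.1(a) gives $\|Eu\|_\infty=o(1)\|u\|_\infty$ for all $u$, and Lemma A.1(b) gives $\|Er\|_1\le C\sqrt{m/n}$. Thus $a^2\|Er\|^2\le a^2\|Er\|_\infty\|Er\|_1=o(\lambda_0W)$.

Let $B_j$ be the union of the blocks contained in a defect of feature $j$. Then $|B_j|=s_j+O(N/m)$. The residual $r$ vanishes on planted bins of $S$. On a defect, $z$ sums to at most $\sqrt2$ in absolute value, and at most ten cells lie outside $B_j$. Hence $r-z_B$ is bounded and has $L^1$ norm $O(N/m)$. With (12), this gives

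$$\tfrac12\langle r,Er\rangle=-\gamma s_1s_2+o(N/m),\qquad m\|r\|^2=\tfrac{2m}3(s_1+s_2)+O(N).$$

We also have the exact identity $m\|r\|^2=4m/3-\sum_Iq(I)$, where the sum runs over the $|S|+2$ bins of $S$. Write $\frac{a^2}2\|r\|^2=\lambda_0m\|r\|^2+\lambda_0\theta m\|r\|^2$. Use the identity in the first term and the estimate in the second. Uniformly in $S$, we obtain

$$\frac{F(S)}{\lambda_0}=\frac{4m}3-2+\sum_I\big(1-q(I)\big)+W(s_1+s_2-2s_1s_2)+o(N+W). \tag{13}$$

**Step 5: The bottleneck.** The sum in (13) lies between $N/3$ and $N$. The support $S_+$ whose bins are the planted bins has $N=s_1=s_2=0$. The empty support has $N=2$ and $s_1=s_2=1$.

Let $\mathcal M$ be the family of supports with $s_1\in[1/3,2/3]$. On $\mathcal M$ we have $s_1+s_2-2s_1s_2\ge1/3$. Choose $C_1$ so that $W\ge30$. Then, for large $n$,

$$F(S)\ge\max\{F(S_+),F(\emptyset)\}+\lambda_0(N+W)/4\qquad\text{for all }S\in\mathcal M.$$

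An edit changes $s_1$ by at most $4/m$. So every path from $S_+$ to $\emptyset$ meets $\mathcal M$, even if each move makes a bounded number of edits. This proves part 1.

A support is determined by its defects, so at most $(2m^2)^N$ supports have $N$ defects. By (3),

$$\mu(\mathcal M)\le2e^{-\beta\lambda_0W/4}\min\{\mu(S_+),\mu(\emptyset)\}.$$

The indicator of $\{s_1\le1/2\}$ has Dirichlet form at most $\mu(\mathcal M)$ and variance at least $\frac12\min\{\mu(S_+),\mu(\emptyset)\}$. Hence $t_{\rm rel}\ge\frac14e^{\beta\lambda_0W/4}$, which proves part 2.

**Step 6: Binary labels.** Run the construction with penalty $4\lambda_0$. Call its responses $\tilde y_i$ and its objective $\tilde F$. Here $a\asymp\sqrt{m\lambda_0}=o(1)$ and $m/n\le a$.

The Beck–Fiala theorem [2] states that if each index lies in at most $d$ sets of a family, then numbers in $[0,1]$ can be rounded to $\{0,1\}$ while changing every set sum by at most $d$. Each sample lies in two cells. So we can round $1/2+\tilde y_i/4$ to labels $y_i$ while changing each cell sum by at most $2$. For $\|\omega\|_\infty\le Ca$, the expansion $\log(1+e^f)=\log2+f/2+f^2/8+O(f^4)$ then gives

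$$P_n\ell(y,f_\omega)=\text{const}+\tfrac18P_n(\tilde y-f_\omega)^2+O(a^4+am/n). \tag{14}$$

We check that all fits lie in this range. For both losses, $\|\nabla\mathcal L(0)\|_\infty\le Ca$. For squared loss, stationarity and (5) give $\|\omega_S\|_\infty\le Ca$. For logistic loss, first replace $\log(1+e^f)$ outside $[-1,1]$ by its quadratic Taylor polynomial at the nearer endpoint. The modified loss has $c\le\ell''\le1$. The proof of Lemma A.2 uses only these bounds and Lemma A.1(a), so the modified minimizer also has supremum norm at most $Ca=o(1)$. Near that point the two losses agree, so by convexity it minimizes the logistic objective too.

Both minimizers have $\int\omega_2=0$. Therefore (14) gives $F(S)=\text{const}+\tilde F(S)/4+O(a^4+am/n)$, uniformly in $S$. Finally,

$$\frac{a^4}{\lambda_0W}\asymp\lambda_0\sqrt{mn}=o(1),\qquad\frac{am/n}{\lambda_0W}\asymp(n\lambda_0)^{-1/2}=o(1).$$

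So (13) holds for the logistic objective up to an additive constant, and Step 5 proves part 3. □
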